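# Fast Attention Must Be Sparse: A Converse to HSR-Enhanced Attention Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse attention methods locate the keys that carry the attention mass and sum over those keys only. Their guarantees assume that such keys are few. We prove that, for high-precision Softmax attention, this assumption is necessary on every smoothed input distribution.

Take any efficiently samplable joint distribution of queries, keys and values with context length $n$, dimension $(\log n)^{1+\Omega(1)}\le d\le n^{o(1)}$ and entries of size $\mathrm{poly}(d)$. Add Gaussian noise of size $1/\mathrm{poly}(d)$. Consider a decoding algorithm with polynomial preprocessing and time $n^\gamma$ per token. Under the Strong Exponential Time Hypothesis, it cannot, with constant probability, achieve error $n^{-C}$ on a row whose mass is not concentrated on $n^{\gamma+\delta}$ keys. Here $\delta>0$ is arbitrary, and $C$ depends only on $\delta$ and the polynomial bounds. The same holds for prompt prefilling under a norm condition.

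We also convert any reliable decoding algorithm of this kind into a half-space reporting structure with query time $n^{2\gamma+\delta}$. Thus both ingredients of sparse attention, few heavy keys and a fast way to find them, are forced.

## 1 Introduction

Attention is a main cost of running Large Language Models (LLMs) on long contexts. We write $n$ for the number of keys, $m$ for the number of queries and $d$ for the head dimension.

**Definition 1.1** (Softmax attention). Let $Q\in\mathbb R^{m\times d}$ and $K,V\in\mathbb R^{n\times d}$. The *scores*, the *weights* and the output are
$$z_{ij}:=\frac{\langle Q_i,K_j\rangle}{\sqrt d},\qquad P_{ij}:=\frac{e^{z_{ij}}}{\sum_{j'}e^{z_{ij'}}},\qquad \mathsf{Attn}(Q,K,V):=PV.$$

In *generation decoding*, $m=1$ and the cache $(K,V)$ may be preprocessed. In *prompt prefilling*, $m=n$. Direct evaluation visits all $n$ keys for every query.

Chen, Liang, Sha, Shi and Song [CLS+24] accelerate both scenarios with a half-space reporting (HSR) data structure. It lists the keys with large scores, and only those keys enter the sum. For constant $d$ they decode in time $O(n^{4/5})$. Their Softmax error bound assumes a "massive activation" property, which serves to make rows sparse in the following sense.

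**Definition 1.2** (Sparse row). A row of $P$ is *$(r,a)$-sparse* if its $\min\{n,\lfloor r\rfloor\}$ largest entries sum to at least $1-n^{-a}$.

On such a row, attention over the top $r$ keys has error at most $2n^{-a}\|V\|_\infty$ [CLS+24, Lemma 6.5].

Is sparsity necessary, or is it one useful structure among many? The inputs to an attention head are far from arbitrary. They may be clustered, close to low rank, or generated by a short program. An algorithm tailored to such a distribution might sum many significant entries without visiting them, as fast multipole methods do in low dimension. Worst-case lower bounds do not exclude this, because they concern specially constructed inputs.

We show that, at high precision and after a small random perturbation, no such algorithm exists.

**Our contributions:**

- **Sparsity is necessary.** On every smoothed distribution, an algorithm with time $n^\gamma$ per token can be correct essentially only on rows that are $n^{\gamma+\delta}$-sparse (Theorem 4.1). The algorithm may know the distribution, use polynomial preprocessing, and fail on most inputs.
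- **Half-space reporting is necessary.** Decoding in time $n^\gamma$ yields a structure that reports the heavy keys in time $n^{2\gamma+\delta}$ (Theorem 4.2 and Corollary 4.3).
- **Batching does not help.** The sparsity theorem extends to prompt prefilling when queries and keys have norm at most $d^{3/4-\Omega(1)}$ (Theorem 5.1).
- **The bound is tight.** It determines the exact decoding exponent for clustered keys. With $n^{1/5}$ clusters, the exponent is $4/5$ (Proposition 7.1).

**Comparison with Previous Works.** The lower bounds of [DWH23, AS23, GHS+25, HAP+26] show that some family of inputs requires nearly quadratic time. The closest is that of Haverbeck et al. [HAP+26]. It allows polynomial preprocessing and constant error, and its authors conclude that fast attention must exploit structure in the data. We identify the structure that is required at high precision. Our bound holds for each distribution separately and at every exponent $\gamma$. As in [AS23], the error is $n^{-C}$ for a sufficiently large constant $C$. Section 7 shows that inverse-polynomial error is unavoidable for a statement of this kind.

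**Roadmap.** Sections 2 and 3 cover earlier work and the model. Sections 4 and 5 state the results for decoding and prefilling. Section 6 outlines the proof, and Section 7 gives examples. Sections 8 and 9 close with open problems and a summary. The appendix contains the proofs of the theorems.

## 2 Related Work

### 2.1 Sparse Attention and Half-Space Reporting

Many inference systems select a small set of keys for each query [ZSZ+23, TZZ+24]. The connection to half-space reporting [AEM92] was made in [CLS+24] and is also used in [DA26]. Zharkov et al. [ZSPA26] estimate attention from an inner product search oracle, at a cost polynomial in the inverse error, and prove lower bounds in that oracle model. We do not restrict how an algorithm accesses its input.

### 2.2 The Complexity of Attention

Alman and Song [AS23] compute attention in almost linear time when $d=O(\log n)$ and the entries are small. For constant $d$ and arbitrary entries, Gupta et al. [GHS+25] give a subquadratic algorithm. Huang and Chen [HC26] improve it to match the best known bound for maximum inner product. These algorithms handle dense rows, and their dimensions lie below the range of our theorems. In the worst case, nearly quadratic time is needed in every superconstant dimension [SXY26].

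### 2.3 Worst-Case to Average-Case Reductions

Our input model is that of smoothed analysis [ST04]. Interpolating along a curve of random instances goes back to work on the permanent [Lip91]. It has been used for Gaussian matrices [AA11], random unitaries [Mov23] and fine-grained problems [BRSV17].

We start from Rubinstein's hardness theorem for approximate closest pair [Rub18], which builds on [ARW17]. Its large-gap inner product form is due to Chen [Che18]. We also borrow two standard ideas. High powers amplify a gap between inner products [Val15, ACSS20], and splitting an instance into small blocks absorbs polynomial preprocessing [ARW17, Rub18].

## 3 Preliminary

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$ and $\mathrm i=\sqrt{-1}$. Logarithms are natural. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the Euclidean, Frobenius and largest-entry norms. A probability is *negligible* if it is $n^{-\omega(1)}$. A *standard Gaussian* vector or matrix has independent $\mathcal N(0,1)$ entries. Fourier coefficients are $\widehat f(\ell)=\frac1{2\pi}\int_0^{2\pi}f(\theta)e^{-\mathrm i\ell\theta}\,\mathrm d\theta$. Inequalities involving $n$ are claimed for all sufficiently large $n$.

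### 3.2 Smoothed Ensembles and Algorithms

Fix a constant $\eta\in(0,1/4)$ and an integer $b\ge3$.

**Definition 3.1** (Smoothed ensemble). An *$(\eta,b)$-smoothed ensemble* specifies, for each $n$, a dimension $(\log n)^{1+\eta}\le d\le n^{o(1)}$ and a random input
$$(Q,K,V)=(Q_0,K_0,V_0)+d^{-b}(G_Q,G_K,G_V).$$
The matrices $G_Q,G_K,G_V$ are standard Gaussian, independent of each other and of the *base* $(Q_0,K_0,V_0)$. Except with negligible probability, the entries of the base are at most $d^b$ in absolute value, and a sampler running in time $n^b$ produces them to within $2^{-\log^3n}$.

The base may be deterministic, and its entries may depend on one another arbitrarily. For example, it may be computed by a transformer from randomly generated text. Larger noise is covered by moving the excess into the base.

**Definition 3.2** (Algorithm). A *$(b,\gamma)$-algorithm* is a pair of randomized word-RAM procedures.

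- $\mathrm{Init}(K,V)$ runs in time $n^b$.
- $\mathrm{Inference}(Q)$ then runs in time $mn^\gamma$ and returns $O\in\mathbb R^{m\times d}$.

Inputs are presented rounded to multiples of $2^{-\lceil\log^2n\rceil}$. Row $i$ is *$C$-correct* if $\|O_i-\mathsf{Attn}(Q,K,V)_i\|_\infty\le n^{-C}$.

### 3.3 Hardness Assumption

We use the Strong Exponential Time Hypothesis (SETH) [IP01] for bounded-error randomized algorithms. It says that for every $\epsilon>0$ there is a $k$ such that $k$-SAT on $v$ variables cannot be solved in time $O(2^{(1-\epsilon)v})$.

In the problem $\mathsf{CP}(N,c,\epsilon)$, we are given two sets of $N$ vectors in $\{0,1\}^{\lceil c\log N\rceil}$. We must find a pair, one vector from each set, whose Hamming distance is at most $1+\epsilon$ times the minimum.

**Theorem 3.3** ([Rub18, Theorem 1.1]). Assume SETH. For every $\delta'>0$ there are $c,\epsilon>0$ such that $\mathsf{CP}(N,c,\epsilon)$ cannot be solved in time $O(N^{2-\delta'})$.

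## 4 Main Results on Generation Decoding

Our main theorem is the converse of the sparse attention guarantee.

**Theorem 4.1** (Sparsity is necessary). Assume SETH. For all $\eta,b$ and all $a,\delta>0$ there is a constant $C$ with the following property. For every $(\eta,b)$-smoothed ensemble with $m=1$, every $\gamma\ge0$ and every $(b,\gamma)$-algorithm,
$$\liminf_{n\to\infty}\ \Pr\big[\text{the row is $C$-correct and is not $(n^{\gamma+\delta},a)$-sparse}\big]=0.$$

The probability is over the input and the algorithm's coins. The theorem compares methods row by row. Apart from a vanishing fraction of inputs, whenever the algorithm succeeds, attention over the top $n^{\gamma+\delta}$ keys already has error at most $2n^{-a}\|V\|_\infty$. The lower limit appears because SETH only excludes algorithms that work at all large input lengths.

A sparse method must also find its keys. For $m=1$, let
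$$H_a:=\{j\in[n]: z_{1j}\ge \max_{j'}z_{1j'}-a\log n\}.$$
This is the set of keys in a half-space with normal $Q_1$. An *$a$-reporter* preprocesses $(K,V)$ and, given the query, returns a list of keys. It *succeeds* if the list contains $H_a$.

**Theorem 4.2** (From attention to reporting). Fix an $(\eta,b)$-smoothed ensemble with $m=1$, a $(b,\gamma)$-algorithm, and constants $a>0$ and $C\ge a+11$. Given $r\in[n]$, there is an $a$-reporter with preprocessing time $n^{b+2}$ and query time $rn^{\gamma+o(1)}$ such that
$$\Pr[\text{the reporter succeeds}]\ \ge\ \Pr[\text{the row is $C$-correct and $(r,a+5)$-sparse}]-o(1).$$

Theorem 4.2 is unconditional. Combined with Theorem 4.1, it shows that the two tasks have the same query exponent up to a factor of two.

**Corollary 4.3** (Attention and HSR). Assume SETH, and fix an $(\eta,b)$-smoothed ensemble with $m=1$.

- **Part 1.** For all $a,\delta>0$ there is a $C$ with the following property. If a $(b,\gamma)$-algorithm is $C$-correct with probability $1-o(1)$, then some $a$-reporter with preprocessing time $n^{b+2}$ and query time $n^{2\gamma+\delta}$ succeeds with probability tending to $1$ along an infinite sequence of $n$.
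- **Part 2.** An $a$-reporter with query time $n^\gamma$ and success probability $1-o(1)$ gives decoding in time $n^{\gamma+o(1)}$, with error $n^{1-a+o(1)}$ with probability $1-o(1)$.

## 5 Extension on Prompt Prefilling

A prefilling algorithm sees all its queries at once and can share work among them. Under a norm condition, this does not change the conclusion.

**Theorem 5.1** (Sparsity is necessary for prefilling). Assume SETH. For all $\eta,b$ and all $a,\delta>0$ there is a constant $C$ with the following property. Take any $(\eta,b)$-smoothed ensemble with $m=n$ in which, with probability $1-o(1)$, all rows of $Q_0$ and $K_0$ have norm at most $d^{3/4-\eta}$. For every $\gamma\ge0$, every $(b,\gamma)$-algorithm and a uniformly random $i\in[n]$,
$$\liminf_{n\to\infty}\ \Pr\big[\text{row $i$ is $C$-correct and is not $(n^{\gamma+\delta},a)$-sparse}\big]=0.$$

The theorem covers every algorithm with total time $n^{1+\gamma}$. Rows of norm $O(\sqrt d)$ satisfy the condition. Scores may be as large as $d^{1-2\eta}$, so sharply peaked attention is included when $d$ is a large enough power of $\log n$.

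## 6 Technical Overview

Theorems 4.1 and 5.1 follow from one unconditional reduction.

**Theorem 6.1** (Informal version of Theorem E.3). Suppose that, on any one of these ensembles, an algorithm with time $n^\gamma$ per query is correct on a row that is not $n^{\gamma+\delta}$-sparse, with constant probability. Then worst-case approximate closest pair can be solved in truly subquadratic time.

The hard instance consists of two large sets $X,Y$ of unit vectors. One pair $(x^*,y^*)$ has inner product at least $\rho$, while almost all $y$ have $\langle x^*,y\rangle\le\rho/\tau$. The gap $\tau$ is a small power of $d$.

### 6.1 Hiding an Instance in the Noise

The algorithm is useful only on its own distribution, so we cannot overwrite its input with $X$ and $Y$. We use the symmetries of the noise instead. Each $x\in X$ determines a plane, and we rotate the noise of one query in that plane by an angle $\theta$. Each $y\in Y$ similarly rotates the noise of one key by $-\theta$.

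For every $\theta$, the resulting input has exactly the original distribution. The hard instance is present only in the way the input varies with $\theta$.

### 6.2 Reading the Answer from a High Frequency

Along the rotation, each score has the form
$$z^\circ+\operatorname{Re}(ue^{\mathrm i\theta}+we^{2\mathrm i\theta}),$$
where $w$ is proportional to $\langle x,y\rangle$. The term $u$ comes from the base. We keep it small by placing all the planes in a subspace on which the base has little effect.

At a frequency of order $\log n/\log d$, the gap $\tau$ is amplified to a large power of $n$. One key then dominates the Fourier coefficient of the Softmax denominator, and we can read off its index.

This works whenever $y^*$ lands on one of the $r$ heavy keys in the row of $x^*$. Each row of output therefore tests $r$ pairs of the hard instance. If it costs much less than $r$ time, we beat exhaustive search.

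### 6.3 Using an Unreliable Algorithm

We recover the Fourier coefficient from $O(\log n/\log d)=o(\log n)$ independent random angles. Given the hidden data, these experiments are independent and identically distributed. By Jensen's inequality, constant success probability for one call gives success probability $n^{-o(1)}$ for all calls together. Every candidate pair is checked directly, so failed attempts cause no errors.

## 7 Examples and Sharpness

Gaussian mixtures are offered in [CLS+24, Appendix B.2] as an example of massive activation. For a natural mixture, we can now determine the decoding exponent.

**Proposition 7.1.** Fix a rational $\gamma_0\in[1/2,1]$ and let $d=\lceil\log^3n\rceil$. Draw $\lceil n^{1-\gamma_0}\rceil$ standard Gaussian centers. Divide the keys among them as evenly as possible, and give the query a random center. Each key, and the query, equals its center plus an independent standard Gaussian vector. Let $V$ be standard Gaussian.

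- For every $C$, decoding is $C$-correct with probability $1-o(1)$ in time $n^{\gamma_0+o(1)}$, after $n^{2+o(1)}$ preprocessing.
- Under SETH, for every $\gamma<\gamma_0$ and $b$ there is a $C$ such that no $(b,\gamma)$-algorithm is $C$-correct with probability $\Omega(1)$.

*Proof.* With probability $1-o(1)$, all centers and offsets have squared norm $d\pm O(\sqrt{d\log n})$ and pairwise inner products $O(\sqrt{d\log n})$. Scores are then $\sqrt d\pm O(\sqrt{\log n})$ in the query's cluster and $O(\sqrt{\log n})$ elsewhere. That cluster carries all but $n^{-\omega(1)}$ of the mass, and each of its weights is $n^{-\gamma_0+o(1)}$.

For the upper bound, recover the clusters from the inner products between keys. Given a query, test one key per cluster and sum over the matching cluster. For the lower bound, apply Theorem 4.1 with $a=1$ and $\delta=(\gamma_0-\gamma)/2$. The top $n^{\gamma+\delta}$ weights sum to $o(1)$, so the row is not sparse. ∎

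Each of the following hypotheses is needed.

- **Noise.** If $Q=K=0$, every row is uniform and the answer can be precomputed.
- **Dimension.** Take standard Gaussian inputs with $\log n\le d\le(\log n)^{1+o(1)}$. With high probability all scores are $O(\sqrt{\log n})$, so all weights are $n^{-1+o(1)}$. A Taylor polynomial of degree $t=O(\log n/\log\log n)$ approximates $\exp$ on this range to any fixed inverse-polynomial error. Its expansion has $\binom{d+t}{t}=n^{o(1)}$ monomials, so the method of [AS23] decodes in time $n^{o(1)}$. Hence the range $d\ge(\log n)^{1+\Omega(1)}$ cannot be enlarged.
- **Precision.** For standard Gaussian inputs in any dimension allowed by Definition 3.1, the weights are again $n^{-1+o(1)}$. The output entries are then at most $n^{-1/2+o(1)}$ with high probability. Returning zero is $C$-correct for every $C<1/2$.
- **Softmax.** ReLU attention with every score above its threshold is linear attention. It takes $O(d^2)$ operations per query, even on dense rows.

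## 8 Discussion and Future Work

Three questions remain. The first is how small $C$ can be. At low precision, sampling handles many dense inputs [HJK+24, ZSPA26], and we do not know where that advantage ends. The second is whether Theorem 5.1 needs its norm condition. The third is whether the factor of two in Corollary 4.3 can be removed. Our reporter loses it because one attention output reveals only $n^{o(1)}$ keys.

## 9 Conclusion

Under SETH, fast high-precision Softmax attention on a smoothed distribution requires sparse rows. Fast decoding also requires fast half-space reporting. In this regime, the strategy of [CLS+24], which reports the heavy keys and then sums over them, is optimal for decoding up to a factor of two in the exponent, provided it uses the best available reporter.

# Appendix

**Roadmap.** Section A states limitations. Section B prepares the hard instance and the ensemble. Section C proves the Fourier estimates. Section D describes the reduction, and Section E analyzes it and proves Theorems 4.1 and 5.1. Section F proves the results on reporting.

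## A Limitations

The lower bounds are asymptotic and conditional on SETH. The constant $C$ is larger than $a$ and is not explicit, because it depends on the constants of Theorem 3.3. The results therefore say nothing about the low numerical precision of deployed models. They apply to Softmax attention and not to the ReLU attention also studied in [CLS+24].

## B Full Background and Definition

### B.1 A Large Gap Between Inner Products

An instance of $\mathsf{GapIP}(N,D,\rho,\tau)$ consists of two lists $X,Y$ of $N$ unit vectors in $\mathbb R_{\ge0}^D$. It is promised that some pair has $\langle x,y\rangle\ge\rho$. The task is to find a pair with $\langle x,y\rangle>\rho/\tau$.

The next lemma is essentially known [Che18]. We prove the form we need by bit sampling [IM98].

**Lemma B.1.** For all $c,\epsilon>0$ there is an $A\ge1$ with the following property. For $2\le\tau\le N^{o(1)}$, the problem $\mathsf{CP}(N,c,\epsilon)$ reduces in randomized time $N^{3/2+o(1)}$ to $O(\log N)$ instances of $\mathsf{GapIP}(N,D,\rho,\tau)$ with
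$$\rho\ge\tau^{-A},\qquad \log N\le D\le\tau^A\log N.$$
With probability $1-o(1)$, either the reduction finds the answer itself, or one of the instances satisfies the promise and each of its solutions is an answer.

*Proof.* Let $D_0=\lceil c\log N\rceil$. Choose a constant $c'>0$ such that a Hamming ball of radius $c'D_0$ has at most $\sqrt N$ points. Enumerating these balls finds a closest pair if its distance is at most $c'D_0$.

Otherwise, build one instance for each guess $\Delta\in(c'D_0,D_0]$ of the minimum distance. Append $D_0$ zeros to all vectors. A pair at distance $\Delta$ now agrees on a fraction $p_1=1-\Delta/(2D_0)\ge1/2$ of the coordinates. Call a pair *far* if its distance exceeds $(1+\epsilon)\Delta$. A far pair agrees on a fraction at most $(1-\epsilon')p_1$, where $\epsilon'=\epsilon c'/2$. Set
$$\ell=\lceil\log(4\tau)/\epsilon'\rceil,\qquad \rho=p_1^\ell/2,\qquad D_1=\lceil40\cdot2^\ell\tau\log N\rceil.$$

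Sample $D_1$ independent uniform $\ell$-tuples of coordinates. Encode the restriction of a vector to each tuple as a standard basis vector of $\mathbb R^{2^\ell}$. Concatenate these encodings and divide by $\sqrt{D_1}$. This gives unit vectors in dimension $D=2^\ell D_1$.

The inner product of two encoded vectors is the fraction of tuples on which the originals agree. Its mean is $2\rho$ at distance $\Delta$ and at most $\rho/(2\tau)$ for a far pair. We have $D_1\rho/(2\tau)\ge10\log N$. For the correct guess, Chernoff bounds therefore show that, with probability $1-o(1)$, a closest pair has inner product at least $\rho$ and every far pair has inner product at most $\rho/\tau$.

The bounds on $\rho$ and $D$ follow from $2^\ell=\tau^{O(1)}$. We return the closest of the pairs found over all guesses. ∎

### B.2 A Normal Form for the Ensemble

Let $e_1,\dots,e_{2D}\in\mathbb R^d$ be orthonormal, with span $\mathcal S$. Define $\Pi:\mathbb R^d\to\mathbb C^D$ by
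$$(\Pi v)_l=\langle v,e_l\rangle+\mathrm i\langle v,e_{D+l}\rangle.$$
Let $\Pi^*:\mathbb C^D\to\mathcal S$ be the inverse of $\Pi$ on $\mathcal S$. For $v\in\mathbb C^D$ and $k\in\mathbb R^d$ we have $\langle\Pi^*v,k\rangle=\operatorname{Re}(v^\top\overline{\Pi k})$.

**Lemma B.2** (Normal form). Suppose that:

- the ensemble is as in Theorem 4.1 or Theorem 5.1;
- $\log n\le D\le d^{\eta/2}\log n$;
- $s:=d^{-2b-2}$ and $\lambda:=d^{-\eta}\log n$.

After multiplying $Q$ and $K$ by fixed scalars, the input can be sampled together with a map $\Pi$ in the form
$$q_i=q_i^0+sg_i,\qquad k_j=k_j^0+sh_j,\qquad V=V^0+sG,\qquad z_{ij}=\langle q_i,k_j\rangle.$$
Here $(g,h,G)$ is standard Gaussian and independent of $\mathcal B:=(q^0,k^0,V^0,\Pi)$. Moreover, the following event $\mathcal G$ has probability $1-o(1)$:
$$\|\Pi q_i^0\|,\ \|\Pi k_j^0\|\le\sqrt\lambda\quad\text{and}\quad\|\Pi g_i\|,\ \|\Pi h_j\|\le d\qquad\text{for all }i,j.$$

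*Proof.* Multiply $Q$ by $\nu/\sqrt d$ and $K$ by $1/\nu$, where $\nu=d^{b+2}$ for decoding and $\nu=d^{1/4}$ for prefilling. All three noise levels are then at least $s$. Split each noise matrix into two independent Gaussian parts, one of level $s$, and move the other part into the base.

A standard Gaussian vector in $\mathbb R^d$ has norm at most $d$, except with negligible probability. This gives the bounds on $\Pi g_i$ and $\Pi h_j$. It also shows that the moved noise has norm at most $1$ per row before scaling. Note that $2D<d$, since $\log n\le d^{1/(1+\eta)}$.

For decoding, take $\mathcal S$ to be a random subspace orthogonal to $q_1^0$. Then $\Pi q_1^0=0$, and
$$\|k_j^0\|\le(d^{b+1/2}+1)/d^{b+2}\le\sqrt\lambda.$$

For prefilling, take $\mathcal S$ uniformly at random. For a fixed $v$, we have $\|\Pi v\|^2\le16(D/d)\|v\|^2$ except with probability $e^{-4D}\le n^{-4}$ [DG03, Lemma 2.2]. With probability $1-o(1)$, all scaled base rows have squared norm at most $4d^{1-2\eta}$. By a union bound, their projections have squared norm at most $64Dd^{-2\eta}\le\lambda$. ∎

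### B.3 Probing the Weights Through the Values

Let $W\in\mathbb R^{n\times d}$ satisfy $0<\|W\|_F\le n^2$, and put $\widetilde W=W/\|W\|_F$. For a matrix $G$ and a real $\xi$, define
$$G[\xi]:=G+(\xi-\langle G,\widetilde W\rangle)\widetilde W.$$

**Lemma B.3** (Value probe). Let $G,\xi,\xi'$ be independent and standard Gaussian, and let $s>0$.

- **Part 1.** $G[\xi]$ is standard Gaussian, and $\Pr[|\xi-\xi'|<1/n]\le1/n$.
- **Part 2.** Suppose $|\xi-\xi'|\ge1/n$. Consider two calls with the same $Q,K$ and with values $V^0+sG[\xi]$ and $V^0+sG[\xi']$. If both are $C$-correct in row $i$, their outputs determine row $i$ of $PW$ to within $2n^{3-C}/s$.

*Proof.* Passing to $G[\xi]$ resamples one coordinate of $G$ in an orthonormal basis. The density of $\xi-\xi'$ is below $1/2$. This proves Part 1. For Part 2, the exact outputs differ by $s(\xi-\xi')PW/\|W\|_F$. ∎

## C Fourier Analysis

For $u,w\in\mathbb C$, let
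$$f_{u,w}(\theta):=\exp\big(\operatorname{Re}(ue^{\mathrm i\theta}+we^{2\mathrm i\theta})\big).$$

**Lemma C.1.** Let $R\ge1$ and $f=f_{u,w}$.

- **Part 1.** For every integer $\ell$, $|\widehat f(\ell)|\le R^{-|\ell|}\exp(|u|R+|w|R^2)$.
- **Part 2.** Let $t\ge2$ be an integer with $|u|R\le t\le|w|R^2$. Then $|\widehat f(\ell)|\ge3^{-t}R^{-\ell}$ for some $\ell\in\{t-1,t,t+1,t+2\}$.

*Proof.* The numbers $c_\ell=\widehat f(\ell)$ are the Laurent coefficients of
$$\exp\big(\tfrac12(u\zeta+\bar u\zeta^{-1}+w\zeta^2+\bar w\zeta^{-2})\big).$$
Part 1 is Cauchy's estimate on $|\zeta|=R$, together with $c_{-\ell}=\overline{c_\ell}$.

For Part 2, apply $\zeta\frac{\mathrm d}{\mathrm d\zeta}$ and compare coefficients:
$$\ell c_\ell=wc_{\ell-2}+\tfrac u2c_{\ell-1}-\tfrac{\bar u}2c_{\ell+1}-\bar wc_{\ell+2}.$$
Put $v_\ell=|c_\ell|R^\ell$. Solving for $wc_{\ell-2}$ and multiplying by $R^\ell$ gives, for $\ell\ge2$,
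$$|w|R^2v_{\ell-2}\le\frac{|u|R}2v_{\ell-1}+\ell v_\ell+\frac{|u|}{2R}v_{\ell+1}+\frac{|w|}{R^2}v_{\ell+2}.$$
For $2\le\ell\le t$, the hypotheses now yield
$$v_{\ell-2}\le3\max\{v_{\ell-1},v_\ell,v_{\ell+1},v_{\ell+2}\}.$$

The exponent of $f$ has mean zero, so $v_0\ge1$ by Jensen's inequality. From any index between $0$ and $t-2$, we can advance by one to four places and lose a factor of at most $3$. Starting at $0$, we reach $\{t-1,\dots,t+2\}$ in fewer than $t$ steps. ∎

Call $\theta_1,\dots,\theta_M$ *spread* if $\prod_{l'\ne l}|e^{\mathrm i\theta_l}-e^{\mathrm i\theta_{l'}}|\ge1/n$ for every $l$.

**Lemma C.2** (Interpolation at random angles). Let $M=2U+1$.

- **Part 1.** Independent uniform angles are spread except with probability $M2^M/\sqrt n$.
- **Part 2.** If a trigonometric polynomial of degree at most $U$ has absolute value at most $\epsilon$ at $M$ spread angles, then all its coefficients have absolute value at most $M2^Mn\epsilon$.

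*Proof.* For $|\theta|\le\pi$ we have $|e^{\mathrm i\theta}-1|\ge2|\theta|/\pi$, so $\mathbb E|e^{\mathrm i\theta}-1|^{-1/2}\le\sqrt2$. Given $\theta_l$, the factors of the $l$-th product are independent. That product, raised to the power $-1/2$, therefore has mean at most $2^M$. Markov's inequality and a union bound give Part 1.

For Part 2, multiply by $\zeta^U$, where $\zeta=e^{\mathrm i\theta}$, to obtain a polynomial of degree at most $M-1$. Each Lagrange basis polynomial is at most $2^{M-1}n$ in absolute value on the unit circle. The polynomial is thus bounded there by $M2^Mn\epsilon$, and so are its coefficients. ∎

## D The Reduction

### D.1 Parameters

Fix $\eta,b,a,\delta,c,\epsilon$, and take $A$ from Lemma B.1. For a closest pair instance of size $N$, we use the ensemble at context length $n:=\lfloor N^{1/(b+3)}\rfloor$. Set
$$\tau:=d^{\eta/(4A+4)},\qquad \mu:=\tau^{1/6},\qquad t:=\Big\lceil\frac{(a+6)\log n}{\log\mu}\Big\rceil+1,$$
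$$U:=6(t+2),\qquad M:=2U+1,\qquad r:=\lfloor n^{\gamma+\delta}\rfloor,$$
$$C_0:=100(b+1)(A+1)(a+6)/\eta,\qquad C:=C_0+a+20.$$
We may assume $\gamma+\delta<1$, since otherwise every row is sparse. Then $1\le r<n$.

Consider a $\mathsf{GapIP}$ instance $(X,Y)$ produced by Lemma B.1. It satisfies $\log n\le D\le d^{\eta/2}\log n$, so Lemma B.2 applies and defines $s$ and $\lambda$. The parameters satisfy
$$t,M,\lambda=o(\log n),\qquad \mu^{t-1}\ge n^{a+6},\qquad 16\tau\lambda/\rho\le t,\qquad s^{2t+5}\ge n^{-C_0}.\tag{1}$$
The first relation uses $d\to\infty$, and the second is the definition of $t$. The third uses $\tau/\rho\le d^{\eta/4}$ and $t\ge\log n/\log d$. The fourth uses $d^{t+3}\le n^{24(A+1)(a+6)/\eta+o(1)}$.

Put $n'=\lfloor n/2\rfloor$. By repeating vectors, make $|X|$ divisible by $m$ and $|Y|$ divisible by $n'$. Both sizes remain at most $2N$.

### D.2 Placement and Rotation

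A *placement* consists of three independent uniform choices: an ordering of $X$, an ordering of $Y$, and a set $J\subset[n]$ of size $n'$.

- Cut $X$ into consecutive blocks of size $m$. The $i$-th vector of a block is assigned to query $i$ and called $x_i$.
- Cut $Y$ into consecutive blocks of size $n'$. The vectors of a block are assigned in order to the keys $j\in J$ and called $y_j$.

One sample of the normal form serves all blocks. For a pair of blocks, define the complex amplitudes
$$\alpha_i:=x_i^\top\Pi g_i,\qquad \beta_j:=\begin{cases}y_j^\top\Pi h_j&\text{if }j\in J\text{ and }|y_j^\top\Pi h_j|\le\mu,\\0&\text{otherwise.}\end{cases}$$
For $j\notin J$, put $y_j=0$. The rotated noise is
$$g_i(\theta):=g_i+\Pi^*\big((e^{\mathrm i\theta}-1)\alpha_ix_i\big),\qquad h_j(\theta):=h_j+\Pi^*\big((e^{-\mathrm i\theta}-1)\beta_jy_j\big).$$
Let $q_i(\theta)=q_i^0+sg_i(\theta)$ and $k_j(\theta)=k_j^0+sh_j(\theta)$, with scores $z_{ij}(\theta)$ and weights $P(\theta)$.

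For the value probe, let $W_{j1}=\mathbf 1[j\notin J]$ and $W_{j2}=j$, with all other columns zero. Write $V[\xi]=V^0+sG[\xi]$.

**Lemma D.1** (Invariance). Condition on $\mathcal B$, the placement and $\theta$, and fix a pair of blocks. For an independent $\xi\sim\mathcal N(0,1)$, the triple $(g(\theta),h(\theta),G[\xi])$ is standard Gaussian.

*Proof.* The map $g_i\mapsto g_i(\theta)$ is a fixed rotation of the plane $\Pi^*(\mathbb Cx_i)$. For $j\in J$, the map $h_j\mapsto h_j(\theta)$ is a fixed rotation on the set $\{|y_j^\top\Pi h_j|\le\mu\}$ and the identity elsewhere. That set is invariant under the rotation. For $j\notin J$ the map is the identity. All these maps preserve Gaussian measure and act on independent vectors. Lemma B.3 handles $G[\xi]$. ∎

Let $z_{ij}^\perp$ be the inner product of the projections of $q_i$ and $k_j$ onto $\mathcal S^\perp$. It does not depend on $\theta$ or on the placement. Let $z_i^{\max}=\max_jz_{ij}^\perp$. For row $i$, define
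$$S_0(\theta):=\sum_{j\in[n]}e^{z_{ij}(\theta)-z_i^{\max}},\qquad S_1(\theta):=\sum_{j\in[n]}j\,e^{z_{ij}(\theta)-z_i^{\max}},\qquad F(\theta):=\sum_{j\notin J}e^{z_{ij}(\theta)-z_i^{\max}}.$$
Then
$$S_0(\theta)=\frac{F(\theta)}{(P(\theta)W)_{i1}},\qquad S_1(\theta)=S_0(\theta)\cdot(P(\theta)W)_{i2}.\tag{2}$$
Keys outside $J$ never move, so $F$ does not depend on the block of $Y$. We can therefore afford to compute $F$ directly and use it to undo the Softmax normalization.

### D.3 One Trial

**Algorithm 1.**

1. Sample the normal form and an independent placement.
2. For $l\in[M]$, independently draw a uniform angle $\theta_l$ and standard Gaussians $\xi_l,\xi_l'$.
3. For every $x\in X$ and every $l$, compute $F(\theta_l)$ in the row of $x$.
4. For every block of $Y$ and every $l$, run $\mathrm{Init}$ on $(k(\theta_l),V[\xi_l])$ and on $(k(\theta_l),V[\xi_l'])$. For every block of $X$, run $\mathrm{Inference}(q(\theta_l))$ on both structures.
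5. For every $x\in X$ and every block of $Y$:
   - Estimate $S_0(\theta_l)$ and $S_1(\theta_l)$ using Lemma B.3 and Eq. (2).
   - Interpolate the estimates by trigonometric polynomials of degree at most $U$, with coefficients $\sigma_0(\ell)$ and $\sigma_1(\ell)$.
   - For each $\ell\in\{t-1,\dots,t+2\}$, let $j$ be the integer nearest to $\operatorname{Re}(\sigma_1(\ell)/\sigma_0(\ell))$. If $j\in J$ and $\langle x,y_j\rangle>\rho/\tau$, output $(x,y_j)$.

In Step 4, we undo the scaling of Lemma B.2 before each call and use fresh coins. Any writes made by $\mathrm{Inference}$ are rolled back afterwards. Every pair that Algorithm 1 outputs is a valid solution.

## E Analysis of the Reduction

Fix a pair with $\langle x^*,y^*\rangle\ge\rho$. We consider only the two blocks that contain it, and the $2M$ calls made for those blocks. Let $i^*$ and $j^*$ be the positions of $x^*$ and $y^*$. We drop the row index $i^*$ when no confusion can arise.

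Let $\omega$ denote the outcome of Step 1. Call $\omega$ *favorable* if all of the following hold.

- **(F1)** The event $\mathcal G$ occurs.
- **(F2)** Some maximizer of $z_j^\perp$ lies outside $J$, and $z_{j^*}^\perp\ge z^{\max}-(a+2)\log n$.
- **(F3)** $|\alpha|$ and $|\beta_{j^*}|$ lie in $[1/\mu,\mu]$.
- **(F4)** $\langle x^*,y_j\rangle\le\rho/\tau$ for all $j\ne j^*$.

Rotation preserves $\|\Pi g_i\|$ and $\|\Pi h_j\|$, and $sd\le\sqrt\lambda$. On $\mathcal G$, all vectors $\Pi q_i(\theta)$ and $\Pi k_j(\theta)$ therefore have norm at most $2\sqrt\lambda$. Hence
$$|z_{ij}(\theta)-z_{ij}^\perp|\le4\lambda=o(\log n).\tag{3}$$

### E.1 Error Analysis

**Lemma E.1.** Suppose that:

- $\omega$ is favorable;
- the angles are spread, and $|\xi_l-\xi_l'|\ge1/n$ for all $l$;
- all $2M$ calls are $C$-correct in row $i^*$.

Then Algorithm 1 outputs a solution.

*Proof.* **The scores.** Remove the rotating components by setting
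$$q^\circ=q-s\Pi^*(\alpha x^*),\qquad k_j^\circ=k_j-s\Pi^*(\beta_jy_j).$$
This does not increase the norm of the projected noise, so $\|\Pi q^\circ\|,\|\Pi k_j^\circ\|\le2\sqrt\lambda$. Expanding the inner product gives
$$z_j(\theta)=\langle q^\circ,k_j^\circ\rangle+\operatorname{Re}(u_je^{\mathrm i\theta}+w_je^{2\mathrm i\theta}),$$
where
$$u_j=s\big(\alpha\,x^{*\top}\overline{\Pi k_j^\circ}+\overline{\beta_j}\,y_j^\top\Pi q^\circ\big),\qquad w_j=s^2\alpha\overline{\beta_j}\langle x^*,y_j\rangle.$$
In particular, $|u_j|\le4s\mu\sqrt\lambda$ and $|w_j|\le s^2\mu^2$.

Write $f_j=f_{u_j,w_j}$ and $\kappa_j=\exp(\langle q^\circ,k_j^\circ\rangle-z^{\max})$. Then $S_0=\sum_j\kappa_jf_j$ and $S_1=\sum_jj\kappa_jf_j$. Since $|\langle q^\circ,k_j^\circ\rangle-z_j^\perp|\le4\lambda$, condition (F2) gives
$$\kappa_j\le n^{o(1)}\ \text{ for all }j,\qquad \kappa_{j^*}\ge n^{-a-2-o(1)}.$$

**One key dominates.** Let $R:=\mu\sqrt{t/\rho}\,/s$, so that $1\le R\le s^{-2}$. We have
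$$|u_j|\,\mu R\le\sqrt{16\tau\lambda t/\rho}\le t,\qquad |w_{j^*}|R^2\ge t,\qquad |w_j|(\mu R)^2\le\frac{\mu^6t}{\tau}=t\quad(j\ne j^*),$$
where the first bound follows from Eq. (1), the second from (F3), and the third from (F3) and (F4).

By Part 2 of Lemma C.1, there is an $\ell\in\{t-1,\dots,t+2\}$ with
$$|\widehat{f_{j^*}}(\ell)|\ge3^{-t}R^{-\ell}=n^{-o(1)}R^{-\ell}.$$
For $j\ne j^*$, Part 1 at radius $\mu R$ gives
$$|\widehat{f_j}(\ell)|\le e^{2t}\mu^{-(t-1)}R^{-\ell}\le n^{-a-6+o(1)}R^{-\ell}.$$
Summing over the keys, we obtain
$$|\widehat{S_0}(\ell)|\ge n^{-a-2-o(1)}R^{-\ell},\qquad |\widehat{S_1}(\ell)-j^*\widehat{S_0}(\ell)|\le n^{-a-4+o(1)}R^{-\ell}.\tag{4}$$

**Truncation error.** Put $\epsilon_0:=n^{-a-13}s^{2t+4}$. Apply Part 1 of Lemma C.1 at radius $s^{-1/2}$. Both $|u_j|s^{-1/2}$ and $|w_j|s^{-1}$ are at most $1$, so $|\widehat{f_j}(\ell')|\le e^2s^{|\ell'|/2}$ for all $j$ and $\ell'$. Hence $S_0$ and $S_1$ differ from their degree-$U$ Fourier truncations by at most
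$$n^{2+o(1)}s^{3(t+2)}\le\epsilon_0,$$
where we used $s^{t+2}\le\mu^{-8t}\le n^{-8(a+6)}$.

**Sample error.** By Eq. (3) and (F2), $n^{-o(1)}\le F\le S_0\le n^{1+o(1)}$. Thus the denominator in Eq. (2) is at least $n^{-1-o(1)}$. Also $(PW)_{i^*2}\le n$. Lemma B.3 gives both entries of $PW$ to within $2n^{3-C}/s$. The estimates of $S_0(\theta_l)$ and $S_1(\theta_l)$ therefore have error at most
$$n^{3+o(1)}\cdot2n^{3-C}/s\le n^{7-C}/s\le\epsilon_0,$$
where the last step follows from Eq. (1) and the choice of $C$.

**Recovery.** Apply Lemma C.2 to the difference between each interpolant and the corresponding truncation. It shows that $\sigma_0(\ell)$ and $\sigma_1(\ell)$ approximate $\widehat{S_0}(\ell)$ and $\widehat{S_1}(\ell)$ to within
$$2M2^Mn\epsilon_0\le n^{-a-11}s^{2t+4}\le n^{-a-11}R^{-\ell}.$$
Together with Eq. (4), this gives $|\sigma_1(\ell)/\sigma_0(\ell)-j^*|\le n^{-2+o(1)}$. Step 5 therefore tests $(x^*,y^*)$ and accepts it. ∎

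### E.2 Success Probability

**Lemma E.2.** Suppose that:

- for a constant $p>0$, a uniformly random row is $C$-correct and not $(r,a)$-sparse with probability at least $p$;
- at most $n^2$ vectors $y\in Y$ have $\langle x^*,y\rangle>\rho/\tau$.

Then the hypotheses of Lemma E.1 hold with probability at least $(r/n)\,n^{-o(1)}$.

*Proof.* **Landing on a heavy key.** Rank the keys by decreasing $z_{i^*j}^\perp$, breaking ties by index. Let $\mathcal E$ be the event that $j^*$ has rank in $\{2,\dots,r+1\}$ and the key of rank $1$ is outside $J$. This event is determined by $\omega$.

Let $I$ consist of $\mathcal B$, the noise $(g(\theta_1),h(\theta_1),G[\xi_1])$ of the first call, and the coins of that call. By Lemma D.1, $I$ is independent of the placement. The matrix $z^\perp$ is a function of $I$. Given $(I,i^*)$, the set $J$ is uniform and $j^*$ is uniform in $J$. Therefore
$$\Pr[\mathcal E\mid I,i^*]=\frac rn\cdot\frac{n-n'}{n-1}\ge\frac r{2n}.$$
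This conditional probability is constant, so $\mathcal E$ is independent of $(I,i^*)$.

**One call.** Conditioned on $\mathcal E$, the first call still receives an input from the ensemble, and $i^*$ is still an independent uniform row. The event $\mathcal G$ is a function of $I$. So, with conditional probability at least $p-o(1)$, the event $\mathcal G$ occurs and row $i^*$ of the first call is both $C$-correct and not sparse.

In a row that is not $(r,a)$-sparse, the $(r+1)$-st largest weight exceeds $n^{-a-1}$. Its score is thus within $(a+1)\log n$ of the maximum. By Eq. (3), the $(r+1)$-st largest $z_j^\perp$ is within $(a+2)\log n$ of $z^{\max}$. Together with $\mathcal E$, this gives (F2).

The event $\mathcal E$ depends only on $\mathcal B$, the placement and the noise in $\mathcal S^\perp$. Given these, $x^{*\top}\Pi g_{i^*}$ and $y^{*\top}\Pi h_{j^*}$ have independent standard Gaussian real and imaginary parts. Hence (F3) fails with conditional probability $O(\mu^{-2})=o(1)$.

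The other members of the block of $y^*$ form a uniform $(n'-1)$-subset of the rest of $Y$, independently of $\mathcal E$. Hence (F4) fails with conditional probability at most $n^3/(N-1)=o(1)$.

For favorable $\omega$, let $\pi(\omega)$ be the probability, given $\omega$, that the first call is $C$-correct in row $i^*$. Otherwise let $\pi(\omega)=0$. We have shown that $\mathbb E[\pi\mid\mathcal E]\ge p/2$.

**All calls.** Fix a favorable $\omega$. Given also $\theta_l$, the two calls at that angle are independent and identically distributed. By Jensen's inequality over $\theta_l$, both are correct with probability at least $\pi(\omega)^2$. The $M$ pairs of calls are independent given $\omega$. A second use of Jensen's inequality gives
$$\Pr[\omega\text{ is favorable and all }2M\text{ calls are correct}\mid\mathcal E]\ \ge\ \mathbb E[\pi^{2M}\mid\mathcal E]\ \ge\ (p/2)^{2M}=n^{-o(1)}.$$

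The conditions on $\theta_l,\xi_l,\xi_l'$ are independent of $\omega$. By Lemmas B.3 and C.2, they fail with probability at most $n^{-1/2+o(1)}$. Subtract this quantity and multiply by $\Pr[\mathcal E]$. ∎

### E.3 Finite Precision and Running Time

So far we have used exact real numbers. The implementation uses approximations with $O(\log^3n)$ bits, coupled to these numbers.

We obtain $\Pi$ by orthonormalizing Gaussian vectors, preceded by $q_1^0$ in the decoding case. Their matrix has condition number at most $2^{\log^2n}$ except with negligible probability. All quantities in Steps 1–4 can then be computed to within $2^{-2\log^2n}$.

These steps contain two discontinuous operations: the test $|y_j^\top\Pi h_j|\le\mu$ and the rounding of the inputs to each call. The tested quantity has bounded density. By Lemma D.1, each exact input coordinate has density at most $d^b$. There are polynomially many such operations. Except with negligible probability, all of them therefore have the same outcome as in exact arithmetic.

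Under the hypotheses of Lemma E.1, the quantities needed to recover $j^*$ in Step 5 are at most $n^{O(1)}$, and the denominators are at least $n^{-O(1)}$ in absolute value. Arithmetic errors in that step are thus $n^{-\omega(1)}$. We skip any computation that overflows or meets a denominator below $2^{-\log^2n}$. The final inner product test can be made exactly, by counting agreeing tuples in Lemma B.1.

**Theorem E.3** (Formal version of Theorem 6.1). Fix $\eta,b,a,\delta,c,\epsilon$, and let $C$ be as in Section D.1. Suppose that:

- the ensemble is as in Theorem 4.1 or Theorem 5.1;
- for some $(b,\gamma)$-algorithm, some constant $p>0$ and all large $n$, a uniformly random row is $C$-correct and not $(n^{\gamma+\delta},a)$-sparse with probability at least $p$.

Then $\mathsf{CP}(N,c,\epsilon)$ can be solved with probability $1-o(1)$ in time $O(N^{2-\delta/(2b+6)})$.

*Proof.* Apply Lemma B.1, and process each $\mathsf{GapIP}$ instance in two stages.

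First test $\lceil N^2n^{-2}\log n\rceil$ random pairs. If more than $n^2$ vectors $y$ have $\langle x^*,y\rangle>\rho/\tau$, this finds a solution with probability $1-o(1)$.

Then run $\lceil n^{1+\delta/4}/r\rceil$ independent trials of Algorithm 1. In the remaining case, Lemmas E.1 and E.2 show that some trial succeeds with probability $1-o(1)$.

In one trial, Steps 1–3 and all calls to $\mathrm{Init}$ take time $Nn^{b+o(1)}$. The calls to $\mathrm{Inference}$ take time
$$O\Big(\frac Nm\cdot\frac Nn\cdot M\cdot mn^\gamma\Big)=N^2n^{\gamma-1+o(1)}.$$
Step 5 takes time $n^{o(1)}$ for each $x$ and each block of $Y$, which is within the same bound.

There are $O(n^{1-\gamma-3\delta/4})$ trials per instance and $O(\log N)$ instances. The total time is
$$N^2n^{-3\delta/4+o(1)}+Nn^{b+1+o(1)}+N^{3/2+o(1)}=O(N^2n^{-\delta/2}),$$
where we used $N=\Theta(n^{b+3})$ and $\delta<1$. ∎

*Proof of Theorems 4.1 and 5.1.* Apply Theorem 3.3 with $\delta'=\delta/(2b+6)$ to obtain $c$ and $\epsilon$. Take $C$ from Section D.1. It depends only on $\eta,b,a,\delta$. If the lower limit in either theorem were positive, Theorem E.3 would contradict Theorem 3.3. ∎

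## F From Attention to Half-Space Reporting

*Proof of Theorem 4.2.* We isolate a heavy key in a random subset and recover its index as a ratio, as in standard sparse recovery.

**The reporter.** Let $V^0$ be the rounded value matrix given to the reporter, and let $s=n^{-3}$ in this proof. Prepare $\lceil r\log^4n\rceil$ independent rounds. In each round:

1. Choose $J\subseteq[n]$ by including each key independently with probability $1/(2r)$. Skip the round if $J$ is empty.
2. Set $W_{j1}=\mathbf 1[j\in J]$ and $W_{j2}=j\cdot\mathbf 1[j\in J]$, with all other columns zero.
3. Draw fresh $G,\xi,\xi'$, and run $\mathrm{Init}$ on $(K,V^0+sG[\xi])$ and on $(K,V^0+sG[\xi'])$.

Given a query, each round estimates $(PW)_{11}$ and $(PW)_{12}$ by Lemma B.3. It lists the integer nearest to the estimated ratio $(PW)_{12}/(PW)_{11}$, if that integer lies in $[n]$. The time bounds follow by counting calls. Finite precision is handled as in Section E.3.

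**Good inputs.** Let $\pi(Q,K,V)$ be the probability, over a standard Gaussian $G$ and the coins, that the algorithm is $C$-correct on $(Q,K,V^0+sG)$.

The law of $(Q,K,V^0+sG)$ is within total variation distance $o(1)$ of the ensemble. Indeed, replacing $V^0$ by $V$ shifts the mean of the added Gaussian by $n^{-\omega(1)}$. Removing $sG$ then changes the variance of $nd$ independent Gaussians by a relative amount $O(s^2d^{2b})=n^{-6+o(1)}$.

Sparsity depends only on $Q$ and $K$. Writing "sparse" for $(r,a+5)$-sparse, we obtain
$$\Pr[\text{sparse and }\pi\ge1/\log n]\ \ge\ \mathbb E[\pi\cdot\mathbf 1_{\text{sparse}}]-\frac1{\log n}\ \ge\ \Pr[\text{$C$-correct and sparse}]-o(1).$$

**Recovery.** Fix a sparse input with $\pi\ge1/\log n$, and fix $j\in H_a$. Then $P_{1j}\ge n^{-a-1}$, so $j$ is among the top $r$ keys. With probability at least $1/(4r)$, it is the only one of them in $J$.

Given $J$ and $G$, the two calls are independent and identically distributed. By Lemma B.3 and Jensen's inequality, for each fixed nonempty $J$, both calls are correct and $|\xi-\xi'|\ge1/n$ with probability at least $\pi^2-1/n$.

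Suppose all these events occur. Each estimate has error at most $2n^{6-C}\le2n^{-a-5}$, and the other keys in $J$ have total weight at most $n^{-a-5}$. The ratio is therefore $j\pm O(n^{-3})$.

Each round thus finds $j$ with probability $\Omega(1/(r\log^2n))$. All rounds miss it with probability $e^{-\Omega(\log^2n)}$. A union bound over $H_a$ completes the proof. ∎

*Proof of Corollary 4.3.* For Part 1, apply Theorem 4.1 with $a+5$ and $\delta/2$, and increase $C$ if needed so that $C\ge a+11$. Along an infinite sequence of $n$, the row is $C$-correct and $(n^{\gamma+\delta/2},a+5)$-sparse with probability tending to $1$. Now apply Theorem 4.2 with $r=\min\{n,\lfloor n^{\gamma+\delta/2}\rfloor\}$.

For Part 2, compute attention over the distinct reported keys. When the reporter succeeds, the omitted keys have total weight $\epsilon\le n^{1-a}$. The true output is a convex combination of the restricted output and an average of the omitted values, with weights $1-\epsilon$ and $\epsilon$. The error is at most $2\epsilon\|V\|_\infty$, plus $n^{-\omega(1)}$ from rounding. Finally, $\|V\|_\infty\le n^{o(1)}$ except with negligible probability. ∎
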